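# A Tamper-Free Fountain for Deletion Channels and Its Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asoodeh, Huang and Chattopadhyay communicate over the binary deletion channel by assigning a probabilistic finite-state automaton to each message. Their machines need not be tuned to the deletion probability, but their rate is zero. We determine how much rate is compatible with an untuned encoder. If one set of machines must serve all deletion probabilities up to $1-2^{-T}$, the best rate is $(1+o(1))(\log_2T)/(2T)$ bits per received symbol as $T\to\infty$. The converse covers all stationary sources, even when the decoder knows the channel. The matching construction decodes without this knowledge and detects tampering. The converse also shows that no input distribution is within a constant factor of the deletion capacity at every deletion probability.

## I. Introduction

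A binary deletion channel drops each input bit independently with probability $\delta$ and delivers the survivors without their positions. When $\delta$ is known, every surviving bit can carry a constant amount of information: Mitzenmacher and Drinea [2] showed that the capacity is at least $(1-\delta)/9$. See [3] for a survey and [4], [5] for recent bounds. The inputs behind these bounds are chosen with knowledge of $\delta$.

Asoodeh, Huang and Chattopadhyay [1] proposed a different kind of encoder. Each message selects a probabilistic finite-state automaton (PFSA), which emits a stationary stream. The receiver identifies the machine and tests whether an adversary has increased $\delta$. Their two-state machines can be used at every $\delta<1$, and the receiver can start listening at any time. The rate is zero. We ask how far it can be raised, using machines of any size, while keeping these two features.

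The natural measure is the number of message bits per *received* symbol, as in the fountain capacity of Shamai, Telatar and Verdú [6]. For the erasure channel, one encoder attains one bit per received symbol at every erasure probability. More generally, the uniform input attains over 94% of the capacity of every binary-input discrete memoryless channel, a result of Majani and Rumsey that is extended in [7]. For deletions, the closest results we know concern i.i.d. inputs. Their rate is positive for every $\delta<1$ [8], but only cubic in $1-\delta$ [9]. Over the range $\delta\le1-2^{-T}$, this guarantees a rate that is exponentially small in $T$. Time sharing among $T$ tuned codes suggests a rate of order $1/T$. We know of no earlier converse that excludes a constant rate.

We show that the answer is $(1+o(1))(\log_2T)/(2T)$. The intuition is as follows. A fluctuation of amplitude $a$ in the local frequency of ones uses about $a^2$ of an entropy budget of one bit, which all time scales share. Suppose the fluctuation lasts for $L$ received symbols. If $L\ll1/a$, it is lost in the timing noise. If $L\gg1/a^2$, it changes too slowly to repay its cost. It is therefore useful over about $\log_2(1/a)$ octaves of $1-\delta$, and at the optimum $a=T^{-1/2+o(1)}$.

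Several of our tools have precedents. Increment arguments for local frequencies across scales appear in [10], [11], and our partition into blocks is a Calderón–Zygmund stopping rule. The construction uses superposition coding [12], widely separated scales as in [13], and counts of survivors per segment as in [14].

Section II recalls PFSAs, and Section III states the model and the main theorem. Section IV proves the converse. Section V gives the machines, the decoder and the tamper detector. Three calculations are deferred to the Appendix.

*Notation.* Information is measured in nats and rates in bits. We write $h$ for binary entropy, $D(\cdot\|\cdot)$ for binary divergence, $Y^m=(Y_1,\dots,Y_m)$, and $\rho=1-\delta$. Throughout, $T$ is a sufficiently large integer, $\lambda=\log_2T$, and $K$ is the power of two in $[\lambda^8,2\lambda^8)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript shows a dependence.

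## II. Probabilistic Finite State Automata

**Definition 1** (PFSA [1]). A binary PFSA has a finite state set $\mathcal S$, a transition map $\mathsf T:\mathcal S\times\{0,1\}\to\mathcal S$, and emission probabilities $\mathsf P(s,\cdot)$. In state $s$ it emits $x$ with probability $\mathsf P(s,x)$ and moves to $\mathsf T(s,x)$. Our machines are strongly connected and start in their stationary distribution.

**Definition 2** (Source). A source is any stationary binary process $X=(X_i)_{i\in\mathbb Z}$.

Every PFSA defines a source, and so does a randomly chosen member of a set of PFSAs. A machine is *cyclic* if $\mathcal S=\mathbb Z_n$ and $\mathsf T(s,x)=s+1$. For example, any codeword that is broadcast repeatedly is a cyclic machine.

## III. System Model and Setup

Alice draws a uniform message $M\in\mathcal M$ and runs the machine $g_M$, producing $X$. Bob collects $m$ surviving symbols
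$$Y_j=X_{U_j},\qquad 0=U_0<U_1<U_2<\cdots.$$
The gaps $U_j-U_{j-1}$ are independent geometric variables of mean $1/\rho$, independent of $(M,X)$. As in [1], Eve may increase the deletion probability.

**Definition 3** (Achievable rates). Consider sequences, indexed by $m$, of sets of at least $2^{mR}$ machines. The machines may depend on $T$ and $m$, but not on $\delta$.

- $C(T)$ is the supremum of $R$ for which some sequence has this property: for each $\delta\le1-2^{-T}$, a decoder that knows $\delta$ achieves $\Pr(\hat M\ne M)\to0$.
- $C_{\rm tf}(T)$ is the supremum of $R$ for which some sequence admits decoders $Y^m\mapsto(\hat M,\hat\delta)$, not depending on $\delta$, such that for every $\eta>0$,
$$\sup_{\delta\le1-2^{-T}}\Pr(\hat M\neq M)\to0,\qquad \sup_{\delta<1}\Pr(|\hat\delta-\delta|>\eta)\to0 .$$

The second requirement gives tamper detection in the sense of [1]. If the nominal probability is $\delta_0$ and Eve adds at least $\eta$, Bob raises an alarm when $\hat\delta>\delta_0+\eta/2$. Both types of error then vanish.

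**Theorem 1.** *As $T\to\infty$,*
$$\frac{\log_2T}{2T}\Big(1-O\Big(\frac{\ln\lambda}{\lambda}\Big)\Big)\le C_{\rm tf}(T)\le C(T)\le\frac{\log_2T}{2T}\Big(1+O\Big(\frac{\ln\lambda}{\lambda^{1/4}}\Big)\Big).$$
*In particular, machines that serve every $\delta<1$ have rate zero, however many states they have.*

The middle inequality is immediate. The upper bound is Corollary 1, and the lower bound follows from Theorems 3 and 4.

*Remark 1.* Stationarity expresses that Bob may join at any time. Theorem 1 does not cover a receiver who is guaranteed to hear the start of the transmission. For such a receiver, Alice could send codes for $\rho=1,\frac12,\frac14,\dots$ in that order.

## IV. PFSA Through Many Deletion Channels

We bound the total information that one source delivers through $T$ different channels. Let $I_t$ denote mutual information when $\rho=2^{-t}$.

**Theorem 2.** *For every source $X$ there are $R_1,\dots,R_T\ge0$ such that $I_t(X;Y^m)\le mR_t+T^3$ for all $m\geq1$ and $1\le t\le T$, and*
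$$\sum_{t=1}^TR_t\le\tfrac12\ln T+O(\lambda^{3/4}\ln\lambda).$$

In this section, sums over $t$ run over $1\le t\le T$, and
$$c=2\log_2K,\qquad b=\lceil\lambda\rceil+\log_2K,\qquad u^*=T+6b,\qquad w^*=K4^b .$$

### A. Cells and the entropy budget

Choose $\Theta$ uniformly modulo $2^{u^*}$, independently of everything else. For $0\le u\le u^*$, the *$u$-cells* are the integer intervals $\Theta+k2^u+[0,2^u)$ with $k\in\mathbb Z$. Let $\omega$ consist of $X$ and this grid. Its law is shift invariant.

A *field* is a function $\varphi(i)$ of $\omega$ and a site $i$ that shifts when $\omega$ shifts. Shift invariance gives two facts.

**(F1)** Seen from $U_j$, the configuration $\omega$ has its original law and is independent of $(U_i)_i$. Hence $\mathbb E\varphi(U_j)=\mathbb E\varphi(0)$, which we write as $\mathbb E\varphi$.

**(F2)** Averaging a field over each $u$-cell preserves its expectation. So does averaging it over the parts of any partition into cells that shifts with $\omega$.

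Let $F_u(i)$ be the mean of $X$ on the $u$-cell containing $i$, so that $F_0=X$. For $u\ge1$, put
$$\Delta_u=F_{u-1}-F_u,\qquad a_u=|\Delta_u|,\qquad d_u=h(F_u)-\tfrac12h(F_u+a_u)-\tfrac12h(F_u-a_u).$$
The field $\Delta_u$ takes opposite values on the two halves of each $u$-cell. By (F2), the $\Delta_u$ are orthogonal and $\mathbb Ed_u=\mathbb Eh(F_u)-\mathbb Eh(F_{u-1})$. Therefore
$$\sum_u\mathbb Ed_u\le\ln2,\qquad\sum_u\mathbb Ea_u^2\le\tfrac14. \tag{1}$$
None of these fields depends on the channel.

Now fix $\rho=2^{-t}$, and put $L_u=2^{u-t}$ and $\theta_u=\min(1,L_u)$. We usually suppress the dependence on $t$. For fixed $u$ and an integer $k\ge0$,
$$\sum_{t\ge u-k}\theta_u\le k+2. \tag{2}$$

**Lemma 1.** *Fix $j\ge1$. Let $\sigma$ be the largest $u\le t+c$ for which the $u$-cell of $U_j$ contains neither $U_{j-1}$ nor $U_{j+1}$. Let $\mathcal H_j$ be generated by $\omega$, by $(U_i)_{i\ne j}$, and by the $\sigma$-cell of $U_j$. Then:*

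1. *$\sigma$ is independent of $\omega$ seen from $U_j$, and $\Pr(\sigma<u)\le\theta_u$ for all $u$.*
2. *$\mathbb E[Y_j\mid\mathcal H_j]=F_\sigma(U_j)$.*

*Proof.* Let $u\le t+c$. Given $\omega$ seen from $U_j$, the event $\sigma\ge u$ has probability $(1-\rho)^{2^u-1}$, wherever $U_j$ lies in its cell. For $u>t+c$ we have $\theta_u=1$. This proves the first claim.

Given $\omega$ and the other positions, $U_j$ is uniform on $(U_{j-1},U_{j+1})$. The maximal cells of level at most $t+c$ inside this interval partition it, and the $\sigma$-cell is the part containing $U_j$. So, given $\mathcal H_j$, the position $U_j$ is uniform on that cell. ∎

### B. Reduction to prediction

Call a $u$-cell *heavy* if $t+c<u\le t+b$ and $L_ua_u^2>K$. The *blocks* are the maximal cells of level at most $t+b$ that contain no heavy cell, themselves included. They partition $\mathbb Z$. Let $\tau(i)\in[t+c,t+b]$ be the level of the block containing $i$, and let $F=F_\tau$.

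Let $Z_j$ count the blocks that start in $(U_{j-1},U_j]$. A $(t+b)$-cell with $k$ heavy cells contains at most $1+bk$ blocks. By Markov's inequality, the expected number of heavy $u$-cells per site is at most $2^{-t}\mathbb Ea_u^2/K$. Together with (1), this gives
$$\mathbb EZ_j\le\beta_t:=2^{-b}+\frac bK\sum_{u=t+1}^{t+b}\mathbb Ea_u^2,\qquad\sum_t\beta_t\le\frac{b^2}K. \tag{3}$$
A nonnegative integer variable of mean at most $\beta$ has entropy at most $\beta(1+\ln(1+1/\beta))$, by comparison with the geometric law. Since $\beta_t\geq 2^{-b}$, we obtain $H(Z_j)\le b\beta_t$.

Let $\mathcal G_w$ be generated by $(\omega,Y^{w-1},Z^w)$. We need one more fact.

**(F3)** For a bounded field $\varphi$ and a convex function $\chi$, the quantity $\mathbb E\chi(\mathbb E[\varphi(U_w)\mid\mathcal G_w])$ is nonincreasing in $w$.

Indeed, adding $U^s$ to $\mathcal G_{s+w}$ can only increase this quantity, by Jensen's inequality. Restarting at $U_s$ and using (F1) shows that the increased value is the value at $w$.

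Write $\bar\varphi=\mathbb E[\varphi(U_{w^*})\mid\mathcal G_{w^*}]$, and let $p=\bar X$. In any expression involving such conditional expectations, fields are evaluated at $U_{w^*}$. In particular $F$ is $\mathcal G_{w^*}$-measurable, because $\omega$ and $Z^{w^*}$ identify the block of $U_{w^*}$.

**Lemma 2.** *We have $I_t(X;Y^m)\le mR_t+T^3$, where*
$$R_t=\mathbb ED(p\|F)+3b\beta_t+h(T^{-2}).$$

*Proof.* Put $Q_j=\lfloor T^2F(U_j)\rfloor$. It takes at most $T^2+1\le e^{2b}$ values, and $Q_j=Q_{j-1}$ when $Z_j=0$. Hence $H(Q_j\mid Q_{j-1})\le3b\beta_t$.

By (F1) and (F2), $\mathbb E[Y_j\mid F(U_j)]=F(U_j)$. Since $|h(x)-h(y)|\le h(|x-y|)$, it follows that $H(Y_j\mid Q_j)\le\mathbb Eh(F)+h(T^{-2})$. Thus
$$H(Y^m)\le2b+m\big(\mathbb Eh(F)+3b\beta_t+h(T^{-2})\big).$$

For $j\ge w^*$, (F3) gives $H(Y_j\mid X,Y^{j-1})\ge H(Y_j\mid\mathcal G_j)\ge\mathbb Eh(p)$. Therefore $H(Y^m\mid X)\ge m\,\mathbb Eh(p)-w^*$.

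Finally, $\mathbb E[p\mid F]=F$ implies $\mathbb Eh(F)-\mathbb Eh(p)=\mathbb ED(p\|F)$, and $w^*+2b\le T^3$. ∎

### C. Fluctuations lost in the timing noise

The first lemma of this subsection says that, for most $t$, the received symbols reveal little about their own positions.

**Lemma 3.** *There are $\Psi_t\geq0$ with $\sum_t\Psi_t=O(\lambda)$ such that*
$$I_t(U_w;Y^{w-1},Z^w\mid\omega)\le w\Psi_t\qquad(1\le w\le w^*).$$

*Proof.* See Appendix A. ∎

We split $X-F=\sum_{u\le\tau}\Delta_u$ into three parts:
$$X-F=\xi+\sum_{u=t+c+1}^{t+b}\varphi_u+\kappa .$$
Here
$$\xi=X-F_{t+c},\qquad\varphi_u=\Delta_u\mathbf 1\{u\le\tau,\ KL_ua_u\le1\},\qquad\kappa=\sum_u\Delta_u\mathbf 1_{\mathcal A_{t,u}},$$
and $\mathcal A_{t,u}=\{t+c<u\le\tau,\ KL_ua_u>1\}$. Consequently
$$p=F+\bar\kappa+\zeta,\qquad\zeta:=\bar\xi+\sum_u\bar\varphi_u .$$

**Lemma 4.** $\sum_t\mathbb E\zeta^2=O(\ln\lambda)$.

*Proof.* See Appendix B. ∎

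### D. Summing over the channels

*Proof of Theorem 2.* By Lemma 2 and (3), it suffices to bound $\sum_t\mathbb ED(p\|F)$. Put $\gamma=\lambda^{-1/4}$ and $\mathcal E=\{\gamma\le F\le1-\gamma\}$.

*Outside $\mathcal E$.* Let $\mathcal O_u$ be the event that $F_v\notin[\gamma,1-\gamma]$ for some $v\in[u,u^*]$. It is constant on $u$-cells and does not depend on $t$. By (F2) and telescoping,
$$\sum_u\mathbb E[d_u\mathbf 1_{\mathcal O_u}]=\mathbb E\sum_u\big(h(F_u)-h(F_{u-1})\big)\mathbf 1_{\mathcal O_u}\le h(\gamma).$$
The $\sigma$-cell of $U_{w^*}$ lies in a single block, so $\mathcal G_{w^*}\subseteq\mathcal H_{w^*}$. Lemma 1, convexity of $D$, and (F2) give
$$\begin{aligned}\mathbb E[\mathbf 1_{\mathcal E^c}D(p\|F)]&\le\mathbb E[\mathbf 1_{\mathcal E^c}D(F_\sigma\|F)]\\&=\sum_u\Pr(\sigma<u)\,\mathbb E[\mathbf 1_{\mathcal E^c}\mathbf 1_{\{u\le\tau\}}d_u]\le\sum_{u\le t+b}\theta_u\,\mathbb E[d_u\mathbf 1_{\mathcal O_u}].\end{aligned}$$
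By (2), the sum over $t$ is at most $(b+2)h(\gamma)=O(\lambda^{3/4}\ln\lambda)$.

*On $\mathcal E$.* For $t+c<u\le\tau$ the $u$-cell is not heavy, so $a_u\le\sqrt{K/L_u}$. These bounds sum to at most $3/\sqrt K\le\gamma^2/2$. Hence $|\bar\kappa|\le\gamma^2/2$, and $|F_u-F|\le\gamma^2/2$ for all such $u$. It follows that
$$D(p\|F)\le(1+O(\gamma))\frac{\bar\kappa^2}{2F(1-F)}+\frac{8\zeta^2}{\gamma^3}\qquad\text{on }\mathcal E. \tag{4}$$
To see this, suppose first that $|\zeta|\le\gamma|\bar\kappa|$. Then $|p-F|\le(1+\gamma)|\bar\kappa|\le\gamma^2$, and Taylor's formula gives the first term. Otherwise $|p-F|\le2|\zeta|/\gamma$, and $D(p\|F)\le(p-F)^2/(F(1-F))$ gives the second.

By Lemma 4, the second term of (4) contributes $O(\lambda^{3/4}\ln\lambda)$ in total. For the first term, Jensen's inequality and orthogonality within each block give
$$\mathbb E\frac{\mathbf 1_{\mathcal E}\,\bar\kappa^2}{2F(1-F)}\le\sum_u\mathbb E\frac{\mathbf 1_{\mathcal E\cap\mathcal A_{t,u}}\,a_u^2}{2F(1-F)}\le(1+O(\gamma))\sum_u\mathbb E[d_u\mathbf 1_{\mathcal A_{t,u}}]. \tag{5}$$
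The last step uses $d_u\ge a_u^2/(2F_u(1-F_u))$, which holds because $-h''$ is convex.

On $\mathcal A_{t,u}$ we have
$$\frac1{Ka_u}<2^{u-t}\le\min\Big(\frac K{a_u^2},\,2^b\Big)\le\frac{\sqrt{K2^b}}{a_u}.$$
For fixed $u$ and $\omega$, the number of $t$ satisfying these inequalities is at most
$$1+\log_2\big(K^{3/2}2^{b/2}\big)=\tfrac12\lambda+O(\ln\lambda).$$
Summing (5) over $t$ and using (1) therefore gives at most $\frac12\lambda\ln2+O(\lambda^{3/4})$. Since $\lambda\ln2=\ln T$, the theorem follows. ∎

**Corollary 1.** *The upper bound in Theorem 1 holds, even if arbitrary sources replace the machines.*

*Proof.* With $M$ uniform, $X$ is a source and $M\to X\to Y^m$ is a Markov chain. For each $t\le T$, Fano's inequality gives $(1-o(1))mR\ln2\le mR_t+T^3+\ln2$. Sum over $t$, divide by $mT$, and let $m\to\infty$. ∎

Theorem 2 also restricts ordinary block inputs, with no stationarity assumption.

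**Corollary 2.** *Let $V$ be any random word in $\{0,1\}^n$, and let $V'$ be its channel output. For some $t\le T$, with $\rho=2^{-t}$,*
$$I_t(V;V')\le\big(1+O(\lambda^{-1/4}\ln\lambda)\big)\frac{\ln T}{2T}\,\rho n+\ln(n+1).$$

*Proof.* Concatenate independent copies of $V$ with a uniform phase to obtain a source $X$. Fix $\varepsilon>0$ and consider the first $k=\lfloor(1-\varepsilon)m/(\rho n)\rfloor$ complete copies. With probability $1-o(1)$, their outputs are determined by $Y^m$ and $k+1$ lengths in $\{0,\dots,n\}$. Fano's inequality and data processing give
$$kI_t(V;V')\le I_t(X;Y^m)+(k+1)\ln(n+1)+o(m).$$
Let $m\to\infty$ and then $\varepsilon\to0$, and choose $t$ to minimize $R_t$. ∎

The capacity is at least $\rho/9$ bits per input symbol [2]. So for large $n$, every input distribution attains only an $O((\log T)/T)$ fraction of capacity at some $\delta\le1-2^{-T}$.

## V. Algorithm and Analysis

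### A. Generating the machines

Let $r$ be the power of two in $[\sqrt T,2\sqrt T)$, and set
$$\epsilon=\frac1\lambda,\qquad q=\frac r{K^2},\qquad J=\Big\lceil\frac T{\log_2q}\Big\rceil,\qquad\Lambda=\frac{(1-\epsilon)\ln2}J .$$
Then $\Lambda=(1-O(\ln\lambda/\lambda))(\ln T)/(2T)$. For $-1\le j\le J$, put $\ell_j=q^{J-j}r^2/K$. For each $\rho\in[2^{-T},1]$ there is a layer $j\in\{1,\dots,J\}$ with
$$rK\le L:=\rho\ell_j\le r^2/K. \tag{6}$$

From now on $T$ is fixed and $m\to\infty$. Put
$$A=\lceil\sqrt m\rceil,\qquad B=\ell_{-1}\Big\lfloor\frac m{3\ell_{-1}}\Big\rfloor,\qquad n=2^{T+4}B.$$
The *$j$-tiles* are the intervals $k\ell_j+[0,\ell_j)$ of $\mathbb Z_n$. For $1\le j\le J$, give each $j$-tile an independent uniform sign $S_j=\pm1$. Define functions on $\mathbb Z_n$ by $G_{-1}=G_0=\frac12$ and
$$G_j=G_{j-1}+\alpha_jS_jG_{j-1}(1-G_{j-1}),$$
where
$$\alpha_j=\sqrt{2\Lambda/v_{j-1}},\qquad v_j=\mathbb E[G_j(1-G_j)].$$

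**Lemma 5.** *For all $j\le J$ we have $v_j\ge\epsilon^2/16$ and $0<G_j<1$. In particular, $\alpha_j^2\le\alpha^2:=32\Lambda/\epsilon^2=O(\lambda^3/T)$.*

*Proof.* Suppose the claim holds below $j$. Each of the first $j$ steps multiplies $G$ and $1-G$ by factors in $[1-\alpha,1+\alpha]$, so $0<G_j<1$. By Taylor's formula, step $i$ lowers $\mathbb Eh(G)$ by at most
$$\frac{\alpha_i^2v_{i-1}}{2(1-\alpha)^2}=\frac{\Lambda}{(1-\alpha)^2}.$$
Since $\alpha=o(\epsilon)$, we get $\mathbb Eh(G_j)\ge\frac\epsilon2\ln2$. The standard bound $h(x)\le2\ln2\sqrt{x(1-x)}$ and Jensen's inequality now give $\sqrt{v_j}\ge\epsilon/4$. ∎

Take $|\mathcal M|=\lceil e^{(1-5\epsilon)m\Lambda}\rceil$ messages, and draw an independent table of signs for each. This is the rate claimed in Theorem 1. The machine of a message is cyclic on $\mathbb Z_n$, with
$$\mathsf P(s,1)=\begin{cases}0,& (s\bmod B)<A,\\ G_J(s),&\text{otherwise.}\end{cases}$$
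We call each stretch of $A$ forced zeros a *marker*. Bob knows the tables that define the machines, but not the symbols that they emit.

### B. Decoding

A *$j$-segment* is an interval $kr\ell_j+[0,r\ell_j)$, made of $r$ consecutive $j$-tiles. Since $r$ divides $q^2$, the function $G_{j-2}$ is constant on each $j$-segment.

A *parse* consists of:

- a layer $j\in\{1,\dots,J\}$;
- a run of $k\le m/(TK)$ distinct consecutive $j$-segments;
- cut points $0\le m_0\le m_1\le\dots\le m_k\le m$.

The parse assigns the symbols with indices in $(m_{s-1},m_s]$ to its $s$-th segment. If a segment receives $N$ symbols, we cut them after the symbols numbered $\lfloor iN/r\rfloor$, for $1\le i<r$, and assign the $r$ pieces in order to its tiles. For a given message and a tile $C$, let
$$V_C=\sum_{i\text{ assigned to }C}\big(Y_i-G_{j-2}(C)\big).$$

**Algorithm 1** (Decoding). Accept a message if some parse satisfies
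$$\sum_CV_C^2\le(1+\epsilon)mv_{j-1}\qquad\text{and}\qquad\sum_CS_j(C)V_C\ge(1-\epsilon)m\alpha_jv_{j-1}. \tag{7}$$
Output the accepted message if it is unique, and an arbitrary message otherwise.

**Lemma 6.** *Assume (6). Suppose that a $j$-segment is transmitted without markers and is assigned exactly its own survivors. Averaging over signs, emissions and deletions, and summing over the tiles of this segment, we have*
$$\mathbb E\sum_CS_j(C)V_C\ge\Big(1-\frac2{\sqrt K}\Big)rL\,\alpha_jv_{j-1},\qquad\mathbb E\sum_CV_C^2\le\big(1+O(\lambda^{-3})\big)rL\,v_{j-1}.$$

*Proof.* See Appendix C. ∎

**Theorem 3.** *The signs can be chosen so that the error probability of Algorithm 1 tends to zero uniformly in $\rho\in[2^{-T},1]$.*

*Proof.* We first fix $\rho$ and average over the signs.

*Wrong messages.* Fix a wrong message and a parse. Condition on $Y^m$ and on this message's layers below $j$. The $V_C$ are then fixed, while the $S_j(C)$ remain independent and uniform. If the first inequality in (7) holds, Hoeffding's inequality bounds the probability of the second by
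$$\exp\Big(-\frac{(1-\epsilon)^2m\alpha_j^2v_{j-1}}{2(1+\epsilon)}\Big)\le e^{-(1-3\epsilon)m\Lambda}.$$
With $k_0=\lfloor m/(TK)\rfloor$ and $m$ large, the number of parses is at most
$$Jnm\binom{m+k_0+1}{k_0+1}=e^{O(m\lambda/(TK))}\le e^{\epsilon m\Lambda}.$$
So some wrong message is accepted with probability at most $2e^{-\epsilon m\Lambda}$.

*The true message.* Choose $j$ as in (6) and condition on the initial state. Consider the first $\lfloor(1-\epsilon^2)m/(\rho\ell_{-1})\rfloor$ complete $(-1)$-tiles that are transmitted. Their total length is at most $2^Tm\le n$, so they are distinct. They contain $k$ segments of layer $j$, where
$$krL=(1-\epsilon^2)m-O_T(1),\qquad k\le \frac m{rL}\le\frac m{TK}.$$
Except with probability $e^{-\Omega_T(m)}$, all their survivors are among the first $m$ received symbols. The true cut points then form a parse.

Without markers, each sum in (7) for this parse is a sum of independent contributions, one from each $(-1)$-tile and each bounded by $O_T(1)$. By Lemma 6, the two means satisfy (7) with $\epsilon/2$ in place of $\epsilon$. The markers overwrite $O_T(\sqrt m)$ symbols, which changes either sum by $O_T(\sqrt m)$. Hoeffding's inequality now shows that the true message is accepted except with probability $e^{-\Omega_T(m)}$, uniformly in $\rho$.

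*One choice for all $\rho$.* Take a grid of spacing $m^{-2}$ in $[2^{-T},1]$. The expected sum of the error probabilities over the grid tends to zero, so the same is true of the actual sum for some choice of signs. Geometric laws with parameters $\rho$ and $\rho'$ are within $|\rho-\rho'|/\max(\rho,\rho')$ in total variation. Moving to the nearest grid point therefore changes the error probability by at most $2^T/m$. ∎

### C. Tamper detecting

Let $\hat\rho$ be the length of the longest run of zeros in $Y^m$ divided by $A$, and put $\hat\delta=1-\hat\rho$.

**Theorem 4.** *For every $\eta\in(0,1)$, we have $\Pr(|\hat\rho-\rho|>\eta)\to0$, uniformly in $\rho\in(0,1]$, the message and the signs.*

*Proof.* The first $m$ transmitted symbols contain a complete marker, and all its survivors appear in $Y^m$. Hence $\Pr(\hat\rho<\rho-\eta)\le e^{-2\eta^2A}$.

For the other direction, put $z=\lceil(\rho+\eta)A\rceil$. Fix $s<m$, and condition on $U_s$ and the initial state. Except with probability $e^{-z/4}$, the next $z$ survivors come from the next $\lceil2z/\rho\rceil$ input positions. At most $A(1+\lceil2z/\rho\rceil/B)$ of these positions lie in markers. The number of marker survivors among them is thus binomial with mean at most
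$$\rho A+3zA/B=\rho A+O(1).$$
By a Chernoff bound, it is at most $(\rho+\eta/2)A$ except with probability $e^{-\Omega_\eta(A)}$.

When both events hold, at least $\eta A/2$ of the $z$ survivors come from outside the markers. Given their positions, they are independent, and each equals one with probability at least $\frac12(1-\alpha)^J$. So $Y_{s+1}=\dots=Y_{s+z}=0$ has probability $e^{-\Omega_{T,\eta}(\sqrt m)}$. A union bound over $s$ finishes the proof. ∎

This completes the proof of Theorem 1.

## VI. Conclusion and Future Work

When the machines must serve $T$ octaves of the survival probability, the best rate of PFSA coding is asymptotic to $(\log_2T)/(2T)$ bits per received symbol. To first order, neither tamper detection nor the decoder's ignorance of $\delta$ costs anything. If every $\delta<1$ must be served, the zero rate of [1] cannot be improved. Two questions remain:

- Our bounds are asymptotic and are informative only for very large $T$. How large is $C(T)$ for small $T$?
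- The machines have $O_T(m)$ states, but they are chosen at random and decoded by exhaustive search. Can explicit machines with a polynomial-time decoder attain the same rate?

## Appendix

### A. Proof for Lemma 3

The chain rule and $H(Z_j)\le b\beta_t$ give
$$I_t(U_w;Y^{w-1},Z^w\mid\omega)\le wb\beta_t+\sum_{j<w}\Big(H(Y_j\mid\omega)-H(Y_j\mid\omega,U_w,Y^{j-1})\Big).$$
For $j<w$, both $U_w$ and $Y^{j-1}$ are $\mathcal H_j$-measurable. By Lemma 1, the subtracted entropy is at least $\mathbb Eh(F_\sigma)$.

Put $v=t+6b$, and let $Z'$ count the $v$-cells that start in $(0,U_j]$. Its mean is at most $w^*2^{-6b}\le T^{-3}$, so $H(Z')\le T^{-2}$. The pair $(\omega,Z')$ determines $F_v(U_j)$, and $\mathbb E[Y_j\mid F_v(U_j)]=F_v(U_j)$. Hence
$$H(Y_j\mid\omega)\le T^{-2}+\mathbb Eh(F_v).$$
By Lemma 1 again, $\mathbb Eh(F_v)-\mathbb Eh(F_\sigma)=\sum_{u\le v}\Pr(\sigma<u)\,\mathbb Ed_u$. We may therefore take
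$$\Psi_t=b\beta_t+T^{-2}+\sum_{u\le t+6b}\theta_u\,\mathbb Ed_u .$$
By (1)–(3), $\sum_t\Psi_t\le b^3/K+1/T+(6b+2)\ln2=O(\lambda)$. ∎

### B. Proof for Lemma 4

Since $\mathcal G_{w^*}\subseteq\mathcal H_{w^*}$, Lemma 1 and orthogonality give
$$\mathbb E\bar\xi^2\le\mathbb E(F_\sigma-F_{t+c})^2\le\sum_{u\le t+c}\theta_u\,\mathbb Ea_u^2 .$$
By (1) and (2), $\sum_t\mathbb E\bar\xi^2\le(c+2)/4$.

Now fix $u\in(t+c,t+b]$ and put $w=KL_u^2\le w^*$. Let $\nu$ be the law of $U_w$, and let
$$\mu=\mathbb E[\varphi_u(U_w)\mid\omega]=\sum_i\nu(i)\varphi_u(i).$$
By (F3) and orthogonality of conditional expectations,
$$\mathbb E\bar\varphi_u^2\le\mathbb E\mu^2+\mathbb E\big(\mathbb E[\varphi_u(U_w)\mid\mathcal G_w]-\mu\big)^2 .$$
We have $|\varphi_u|\le1/(KL_u)$. Apply Pinsker's inequality to $\nu$ and the conditional law of $U_w$ given $\mathcal G_w$. By Lemma 3, the last term is at most
$$2(KL_u)^{-2}\,w\Psi_t=2\Psi_t/K .$$

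To bound $\mu$, we first bound $\nu$. For $\rho\le\frac12$ and $|x|\le\pi$, its characteristic function satisfies
$$|\hat\nu(x)|=\Big(1+\frac{4(1-\rho)\sin^2(x/2)}{\rho^2}\Big)^{-w/2}\le\Big(1+\frac{wx^2}{\pi^2\rho^2}\Big)^{-1}.$$
Fourier inversion gives $\max_i\nu(i)\le2\rho/\sqrt w$. The negative binomial law $\nu$ is unimodal, so
$$\sum_i|\nu(i)-\nu(i+1)|\le4\rho/\sqrt w .$$

Let $\Phi(i)$ be the sum of $\varphi_u$ from the left end of the $u$-cell of $i$ up to $i$. Because $\varphi_u$ sums to zero on every $u$-cell, we have $\varphi_u(i)=\Phi(i)-\Phi(i-1)$ and $|\Phi|\le2^{u-1}a_u$. Summation by parts and Minkowski's inequality give
$$(\mathbb E\mu^2)^{1/2}\le\frac{4\rho}{\sqrt w}\,2^{u-1}(\mathbb Ea_u^2)^{1/2}=\frac2{\sqrt K}(\mathbb Ea_u^2)^{1/2}.$$

Thus $\mathbb E\bar\varphi_u^2\le(4\mathbb Ea_u^2+2\Psi_t)/K$. For each $t$ there are at most $b$ values of $u$, so the Cauchy–Schwarz inequality and (1) yield
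$$\sum_t\mathbb E\zeta^2\le\frac{c+2}2+\frac{2b}K\Big(b+2b\sum_t\Psi_t\Big)=O(\ln\lambda).\qquad∎$$

### C. Proof for Lemma 6

Let $N$ be the number of survivors of the segment, so $\mathbb EN=rL$. Let $N_i$ count the survivors of its first $i$ tiles. The assignment of survivors to tiles depends only on the deletion pattern.

*The correlation.* A survivor is assigned to a wrong tile only if its index lies between $N_i$ and $\lfloor iN/r\rfloor$ for some $i$. The variable $N_i-iN/r$ has mean zero and variance at most $rL$. By (6), the expected number of wrongly assigned survivors is at most
$$r\big(\sqrt{rL}+1\big)\le2rL/\sqrt K.$$
For the symbol $X_s$ emitted at state $s$,
$$\mathbb E\big[S_j(C)\big(X_s-G_{j-2}(s)\big)\big]=\alpha_jv_{j-1}\mathbf 1\{s\in C\}.$$
Summing over the survivors proves the first bound.

*The squares.* Every increment satisfies $|G_l-G_{l-1}|\le\alpha/4$. Hence
$$\mathbb E(X_s-G_{j-2})^2=v_{j-2}\le v_{j-1}+\alpha^2/16 .$$
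Increments in different layers, or in different tiles of one layer, are orthogonal. So for $s\ne s'$ in the segment,
$$\mathbb E\big[(X_s-G_{j-2})(X_{s'}-G_{j-2})\big]\le\frac{\alpha^2}{16}\Big(2+\#\{l>j:\ s,s'\text{ share an }l\text{-tile}\}\Big).$$

The number of ordered pairs of distinct survivors in a common piece is at most $N^2/r$, whose mean is at most $2rL^2$. The expected number of such pairs in a common $l$-tile is at most $rL^2q^{j-l}$, and these bounds sum over $l>j$ to at most $rL^2$. Therefore
$$\mathbb E\sum_CV_C^2\le rL\Big(v_{j-1}+\frac{\alpha^2}{16}\Big)+\frac{5\alpha^2rL^2}{16}\le rL\,(v_{j-1}+\alpha^2L).$$
Finally, Lemma 5 and (6) give $\alpha^2L/v_{j-1}=O(\lambda^5/K)=O(\lambda^{-3})$. ∎
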